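# On the Speed-Up of Gradient Tracking by Local Updates: A Network Threshold for Quadratic Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much communication gradient tracking (GT) can save through local updates. We compare the asymptotic rates of locally updated GT (LU-GT) and plain GT on the same problem, each with its best step size. The costs are quadratics whose local and global strong convexity constants coincide, as in rank-deficient ridge regression. LU-GT uses a step size of at most $1/L$, and the mixing matrix $W$ is symmetric with eigenvalues at least $-3/5$. We prove that, on every such problem, the speed-up is bounded by an absolute constant unless the condition number $\kappa$ exceeds an explicit threshold $\kappa_W$. The spectral gap does not determine this threshold. It is sharp on every network with self-weights at least $1/3$: above it, the largest speed-up lies between $\Omega((\kappa/\kappa_W)^{1/2})$ and $O((\kappa/\kappa_W)^2)$, and neither exponent can be improved. On a ring of $n$ agents, local updates can save a factor of order $n$ at $\kappa=n^3$. On square grids with Metropolis weights and side at least five, they never save more than a constant factor.

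## I. Introduction

Communication is often the main cost of optimizing over a network. We consider $n\ge2$ agents that solve

$$\min_{x\in\mathbb R^m}\ f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where only agent $i$ knows $f_i$. Gradient tracking [2]–[4] reaches the exact solution with a constant step size, but it communicates at every iteration.

Nguyen, Alghunaim, Yuan and Uribe [1] analyzed LU-GT, which communicates once every $T$ iterations. Their step size shrinks as $1/T$, so their guarantee per round does not improve with $T$. In their least-squares experiments, local updates helped on the complete graph but not on the ring, grid or star. They asked in which regimes local updates save communication, whether sparse networks can benefit, and how the answer depends on the topology.

Later work gives upper bounds for related methods [5]–[7]. The closest results are those of Wu, Li and Sun [8], whose bound for LU-GT improves with $T$ when the network is well connected and the local Hessians are similar. Wang and Wang [9] compute finite-horizon worst cases for DIGing numerically and find smaller gains on sparser graphs. Without local updates, Tian, Chai and Xu [10] determine the exact worst-case rate, and [11] bounds the rate for scalar heterogeneous quadratics. These results concern sufficient conditions or worst cases over a class. They do not limit what local updates can gain on a favorable problem.

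In this work, we prove lower bounds that hold problem by problem. Under the assumptions of Section II, our contributions are the following.

- If LU-GT needs $R$ rounds per constant-factor error reduction, tuned GT needs at most $2R+16\kappa$. Thus local updates cannot remove a bottleneck caused by the network.
- We give an explicit threshold $\kappa_W$ below which no problem has a large speed-up. On every network with self-weights at least $1/3$, we construct problems above the threshold that do.
- On a fixed network, the speed-up is bounded over all problems exactly when the smallest eigenvalue of $W$ is below $1-\sqrt2$.
- On the ring, we find the order of the largest speed-up for $n^2\le\kappa\le n^3$. In this range, a large speed-up requires heterogeneous Hessians.

We use several known ideas. Local steps on quadratics act as a preconditioner [12]. Inertia arguments are standard for symmetric quadratic eigenvalue problems [13]. The weights in our construction follow the iteration of Rubio de Francia [14].

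Section II states the results. Section III reduces LU-GT to a symmetric matrix polynomial, and Section IV contains the proofs. Section V treats specific networks.

## II. Assumptions, Algorithm and Main Results

Bold vectors lie in $\mathbb R^{nm}$, and $\nabla\mathbf f(\mathbf x)=\mathrm{col}\{\nabla f_i(x_i)\}$. We write $\|\mathbf p\|_A^2=\mathbf p^\top A\mathbf p$, $B=I-W$ and $J=\mathbf 1\mathbf 1^\top/n$. The same letters denote the Kronecker products of $W,B,J$ with $I_m$. The constants in $O,\Omega,\Theta$ are absolute, and we have not optimized any constant.

> **Algorithm 1 (LU-GT [1]).** Choose $\mathbf x^0$, $\gamma>0$ and an integer $T\ge1$. Set $\mathbf g^0=\nabla\mathbf f(\mathbf x^0)$. Let $W_k=W$ if $T$ divides $k$, and $W_k=I$ otherwise. For $k\ge0$,
> $$\mathbf x^{k+1}=W_k(\mathbf x^k-\gamma\mathbf g^k),\qquad \mathbf g^{k+1}=W_k\big(\mathbf g^k+\nabla\mathbf f(\mathbf x^{k+1})-\nabla\mathbf f(\mathbf x^k)\big).$$

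In the notation of [1], $T=T_{\rm o}$, $\gamma=\eta\alpha$ and $\mathbf g=\mathbf y/\alpha$. Plain GT is the case $T=1$.

**Assumption 1 (Mixing matrix).** $W=[w_{ij}]$ is symmetric and doubly stochastic, with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n\ge-3/5$.

This covers the Metropolis weights $w_{ij}=1/(1+\max\{\deg i,\deg j\})$ on the four topologies tested in [1].

**Assumption 2 (Quadratic costs).** $f_i(x)=\frac12x^\top H_ix-b_i^\top x$ with $H_i\succ0$. We set $\mu=\min_i\lambda_{\min}(H_i)$, $L=\max_i\lambda_{\max}(H_i)$ and $\kappa=L/\mu$.

**Assumption 3 (Common strong convexity).** $\lambda_{\min}(\nabla^2f)=\mu$.

Assumption 3 holds when the Hessians are identical. It also holds for ridge regression whenever the pooled data matrix has a nontrivial null space. Proposition 8 gives weaker conclusions without it.

Let $x^\star$ solve (1). For given $W$ and $H_1,\dots,H_n$, define

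$$\rho(T,\gamma)=\sup_{\mathbf x^0,\,b_1,\dots,b_n}\ \limsup_{r\to\infty}\big\|(\mathbf x^{rT+1}-\mathbf 1\otimes x^\star,\ \mathbf g^{rT+1})\big\|^{1/r}.$$

Put $R(T,\gamma)=1/(1-\rho)$ if $\rho<1$, and $R(T,\gamma)=\infty$ otherwise. Up to an additive one, this is the asymptotic number of rounds needed to divide the error by $e$. The *speed-up* is

$$\Sigma_T=\frac{R_{\rm GT}}{\inf_{0<\gamma\le1/L}R(T,\gamma)},\qquad R_{\rm GT}=\inf_{\gamma>0}R(1,\gamma).$$

The range $\gamma\le1/L$ contains all step sizes allowed by [1, Theorem 1].

The network enters through

$$\nu=1-\lambda_2,\qquad \beta=\min_i\|B^\dagger e_i\|^2,\qquad \kappa_W=\max\Big\{\frac1\nu,\ \min\{\beta,\sqrt{n\beta}\}\Big\},\tag{2}$$

where $B^\dagger$ is the pseudoinverse. The vectors $B^\dagger e_i$ are those that define the biharmonic distance [15]. We write $\xi=\kappa/\kappa_W$.

**Theorem 1 (Limit on the speed-up).** *Let Assumptions 1–3 hold. For all $T\ge1$ and $0<\gamma\le1/L$,*

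$$R_{\rm GT}\le2R(T,\gamma)+16\kappa.\tag{3}$$

*Moreover,*

$$\Sigma_T\le2+16\min\big\{T,\ 4\kappa\nu,\ 38\max\{\sqrt\xi,\xi^2\}\big\}.\tag{4}$$

**Theorem 2 (The threshold is sharp).** *Let Assumption 1 hold and let $w_{ii}\ge1/3$ for all $i$. For every $\kappa\ge\max\{1,\kappa_W\}$, there is a problem in $\mathbb R^2$ with condition number $\kappa$ that satisfies Assumptions 2 and 3 and has*

$$\Sigma_T\ge10^{-4}\min\{T,\sqrt\xi\}\qquad\text{for all }T\ge1.$$

**Remark 1.** Along any sequence of networks as in Theorem 2, an unbounded speed-up is therefore possible if and only if $\kappa/\kappa_W$ is unbounded. The gap does not determine $\kappa_W$. For $W=(1-\nu)I+\nu J$ with $\nu\le2/3$, we have $\beta=(1-1/n)\nu^{-2}$. Hence $\kappa_W=\Theta(\min\{\sqrt n/\nu,\nu^{-2}\})$, which ranges from order $\nu^{-1}$ to order $\nu^{-2}$ as $n$ grows.

The next result shows that Theorem 2 needs some condition on the weights.

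**Theorem 3 (Networks that never benefit).** *Fix $W$ satisfying Assumption 1. The supremum of $\Sigma_T$, over all $T$ and all problems satisfying Assumptions 2 and 3, is finite if and only if $\lambda_n<1-\sqrt2$. For the $\ell\times\ell$ grid with Metropolis weights and $\ell\ge5$, it is bounded by a constant independent of $\ell$.*

## III. Preliminaries

In this section we turn the rate into a question about symmetric matrices. Assumptions 1 and 2 hold from now on, and $\gamma\le1/L$ unless we state otherwise.

**One round as a linear map:** Let $H=\mathrm{blkdiag}\{H_i\}$ and define

$$\tau=\gamma T,\quad S=\gamma\sum_{t=0}^{T-1}(I-\gamma H)^t,\quad P=S^{-1},\quad E=P-H,\quad \theta=\frac1{1-(1-\gamma\mu)^T}.$$

Measure $\mathbf x$ relative to $\mathbf 1\otimes x^\star$. A local step keeps $\mathbf g-H\mathbf x$ fixed and multiplies $\mathbf g$ by $I-\gamma H$. Hence the state moves from iteration $rT+1$ to iteration $(r+1)T+1$ by the linear map $\mathcal A$ given by

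$$\mathbf x^+=W(\mathbf x-S\mathbf g),\qquad \mathbf g^+=W\big(\mathbf g+H(\mathbf x^+-\mathbf x)\big).\tag{5}$$

Every iteration preserves $\sum_i(g_i-H_ix_i)$. As $\mathbf x^0$ and the $b_i$ vary, the initial states fill the subspace $\mathcal U$ on which this sum vanishes. The states at iteration 1 then lie in $\mathcal U$ and include all of $\mathcal A\mathcal U$, because a round ends with a communication step. Therefore $\rho$ is the spectral radius of $\mathcal A|_{\mathcal U}$.

The map $\mathcal A|_{\mathcal U}$ has no eigenvalue 1. Indeed, at a fixed point $\mathbf g=W\mathbf g$ and $\sum_iS_ig_i=0$, so $\mathbf g=0$. Then $\mathbf x=W\mathbf x$ and $\sum_iH_ix_i=0$, so $\mathbf x=0$.

**Lemma 4.** *We have*

$$\tau^{-1}I\preceq P\preceq H+\tau^{-1}I,\qquad H\preceq P\preceq\theta H,\qquad \tau\|E\|\le(1-\gamma\mu)^{(T+1)/2},$$

*and $1/(\tau\mu)\le\theta\le1+1/(\tau\mu)$.*

*Proof.* Let $h$ be an eigenvalue of $H$ and $a=1-\gamma h\in[0,1)$. The corresponding eigenvalue of $S$ is $s=\gamma\sum_{t<T}a^t=(1-a^T)/h$. By the AM–GM inequality, $\tau a^{(T-1)/2}\le s\le\tau$. The eigenvalues of $P$ and $E$ are $1/s=h/(1-a^T)$ and $a^T/s$, which gives the matrix bounds. Taking $h=\mu$ gives the bounds on $\theta$. ∎

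**A symmetric characteristic matrix:** Define

$$Q(z)=(zI-W)P(zI-W)+(z-1)WHW.$$

In $zI-\mathcal A$, subtract $WH$ times the first block row from the second. A Schur complement then gives

$$\det(zI-\mathcal A)=\det\begin{bmatrix}zI-W&WS\\-(z-1)WH&zI-W\end{bmatrix}=\frac{\det Q(z)}{\det P}.$$

Since $\mathcal A$ acts as the identity modulo $\mathcal U$, *$\rho$ is the largest modulus of a zero $z\ne1$ of $\det Q$.* For $T=1$, this holds for every $\gamma>0$, with $P=I/\gamma$.

Put $M(\sigma)=Q(1-\sigma)$. Expanding with $P=H+E$ yields

$$\begin{aligned}\mathbf p^\top M(\sigma)\mathbf p&=\|B\mathbf p-\sigma\mathbf p\|_P^2-\sigma\|W\mathbf p\|_H^2\\&=(1-\sigma)\big(\|B\mathbf p\|_H^2-\sigma\|\mathbf p\|_H^2\big)+\|B\mathbf p-\sigma\mathbf p\|_E^2,\end{aligned}\tag{6}$$

and

$$Q(-1)=2H-BHB+(I+W)E(I+W)=2P+2WEW-BPB.\tag{7}$$

**Two Poincaré constants:** Let $\mathcal C=\{\mathbf 1\otimes c:c\in\mathbb R^m\}$, and let $\mathcal V$ be its $H$-orthogonal complement. Let $\Lambda$ and $D$ be the smallest positive constants such that, for all $\mathbf p$,

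$$\mathrm{dist}_H(\mathbf p,\mathcal C)^2\le\Lambda\|B\mathbf p\|_P^2,\qquad \mathrm{dist}_H(\mathbf p,\mathcal C)^2\le\mu D^2\|B\mathbf p\|^2.$$

The constant $D$ does not depend on $T$ or $\gamma$. By Lemma 4 and the definition of $\nu$,

$$\frac{D^2}{\kappa+\theta}\le\Lambda\le\tau\mu D^2,\qquad D^2\le\frac{\kappa}{\nu^2}.\tag{8}$$

## IV. Analysis of the Speed-Up

Lemma 5 locates the zeros of $\det Q$ outside $[0,1]$. Lemma 6 treats the remaining zeros and bounds the rate from both sides. Lemma 7 links the rate to the topology.

**Lemma 5.**

*(a) If $\rho<1$, then $Q(-1)\succ0$. For $T=1$, this holds for every $\gamma>0$.*

*(b) No real zero exceeds 1. Every nonreal zero satisfies $1-|z|\ge1/(4\theta)$, and $1-|z|\ge\gamma\mu/2$ if $T=1$.*

*(c) If $Q(-1)\succeq\epsilon P$ with $\epsilon>0$, every negative zero satisfies $1-|z|\ge\epsilon$.*

*(d) If $\tau L\le1/8$, then $Q(-1)\succeq P/17$.*

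*Proof.* (a) We have $Q(z)\succ0$ as $z\to-\infty$. If $Q(-1)$ is not positive definite, then $\det Q$ vanishes at some $z\le-1$.

(b) For $z>1$, $Q(z)\succ0$. Now let $Q(z)\mathbf q=0$ with $\mathbf q^*P\mathbf q=1$. The function $w\mapsto\mathbf q^*Q(w)\mathbf q$ is a real monic quadratic with roots $z$ and $z'$, and

$$0\le zz'=\mathbf q^*WEW\mathbf q\le\tau\|E\|\le(1-\gamma\mu)^{(T+1)/2}\le(1-1/\theta)^{1/2}.$$

If $z$ is not real, then $zz'=|z|^2$, and both bounds follow.

(c) If $z<0$, then $z'\le0$ and $(1+z)(1+z')=\mathbf q^*Q(-1)\mathbf q\ge\epsilon$. The two factors cannot both be negative, since $zz'<1$. Hence $0<1+z'\le1$ and $1+z\ge\epsilon$.

(d) By Lemma 4 and $\lambda_n\ge-3/5$,

$$Q(-1)\succeq\tau^{-1}\big((I+W)^2-W^2/4\big)\succeq0.07\,\tau^{-1}I,\qquad P\preceq\tfrac98\tau^{-1}I.\qquad∎$$

**Lemma 6 (Two-sided rate).** *Write $R=R(T,\gamma)$.*

*(a) If $0<\sigma<1/R$, then $M(\sigma)$ is nonsingular and has exactly $m$ negative eigenvalues.*

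*(b) If $Q(-1)\succeq\epsilon P$ with $\epsilon>0$, then $R\le\max\{1/\epsilon,4\theta,4\Lambda\}$.*

*(c) If $\Lambda>16\theta$, then $R\ge\Lambda/4$.*

*(d) Under Assumption 3, $R\ge\max\{\theta,\Lambda/16,1/(4\nu)\}$. Also, $R(1,\gamma)\ge1/(\gamma\mu)$ for every $\gamma>0$.*

*Proof.* For $0<\sigma\le1/2$, (6) and $0\preceq E\preceq(\theta-1)H$ give

$$\tfrac12\|B\mathbf p\|_P^2-\sigma(1+\sigma\theta)\|\mathbf p\|_H^2\ \le\ \mathbf p^\top M(\sigma)\mathbf p\ \le\ 2\|B\mathbf p\|_P^2-\sigma(1-2\sigma\theta)\|\mathbf p\|_H^2.\tag{9}$$

Let $0<\sigma\le1/(4\max\{\theta,\Lambda\})$. By (9), $M(\sigma)$ is negative definite on $\mathcal C$ and positive definite on $\mathcal V$. It is therefore nonsingular, with exactly $m$ negative eigenvalues. Together with Lemma 5, this proves (b). The inertia changes only at a zero of $\det M$, and such a zero $\sigma>0$ forces $R\ge1/\sigma$. This proves (a).

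For (c), let $\mathbf p_*\in\mathcal V$ attain $\Lambda$. On $\mathcal C\oplus\mathrm{span}(\mathbf p_*)$ we have $\|B\mathbf p\|_P^2\le\|\mathbf p\|_H^2/\Lambda$. By (9), $M(4/\Lambda)$ is negative definite on this $(m+1)$-dimensional space. Now apply (a).

For (d), let $e$ be a unit vector with $\nabla^2f\,e=\mu e$. Since $H_i\succeq\mu I$, we have $H_ie=\mu e$ for all $i$. Hence $Q(1-1/\theta)(\mathbf 1\otimes e)=0$ and $R\ge\theta$. For $T=1$, the same calculation gives the zero $1-\gamma\mu$ for every $\gamma>0$. With (c), we obtain $R\ge\Lambda/16$. Finally, testing with $u\otimes e$, where $Wu=\lambda_2u$, gives $\Lambda\ge1/(\theta\nu^2)$. Thus $R^2\ge\theta\Lambda/16\ge1/(16\nu^2)$. ∎

**Lemma 7.** *We have $D^2\ge\max\{\nu^{-2},\frac12\min\{\kappa,n\}\beta\}$. Consequently, $\kappa^2/D^2\le2\max\{\xi,\xi^2\}$.*

*Proof.* Choose an agent $i$ and a unit vector $v$ with $H_iv=Lv$. Then $H_i\succeq\mu I+(L-\mu)vv^\top$. For $u\perp\mathbf 1$, $c\in\mathbb R^m$ and $t=v^\top c$,

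$$\begin{aligned}\mu^{-1}\|u\otimes v-\mathbf 1\otimes c\|_H^2&\ge\|u\|^2+nt^2+(\kappa-1)(u_i-t)^2\\&\ge\|u\|^2+\tfrac12\min\{n,\kappa-1\}u_i^2.\end{aligned}$$

An eigenvector $u$ for $\lambda_2$ gives $D\ge1/\nu$. The last expression is also at least $\frac12\min\{n,\kappa\}u_i^2$. The choice $u=(B^\dagger)^2e_i$ has $u_i=\|Bu\|^2\ge\beta$, which gives the second bound on $D$.

If $\kappa_W=1/\nu$, then $\kappa^2/D^2\le\xi^2$. Otherwise $\kappa_W\le\beta$ and $\kappa_W^2\le n\beta$, so

$$\kappa^2/D^2\le2\max\{\kappa/\beta,\kappa^2/(n\beta)\}\le2\max\{\xi,\xi^2\}.\qquad∎$$

We can now prove the three theorems.

*Proof of Theorem 1.* Assume $R=R(T,\gamma)<\infty$, and put $\hat R=\max\{R,1/(\tau\mu)\}$. We run plain GT with

$$\gamma_1=\frac1{\mu\hat R+8L}$$

and denote its matrix (6) by $M_1$. Lemma 4 gives $P\preceq I/\gamma_1$, so $M_1(\sigma)\succeq M(\sigma)$.

Let $0<\sigma<\gamma_1\mu$. Since $\sigma<1/R$, Lemma 6(a) shows that $M(\sigma)$ has $(n-1)m$ positive eigenvalues. Hence $M_1(\sigma)$ has at least that many. On $\mathcal C$, the quadratic form of $M_1(\sigma)$ is $\sigma^2\|\mathbf p\|^2/\gamma_1-\sigma\|\mathbf p\|_H^2$, which is negative definite. So $M_1(\sigma)$ is nonsingular.

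Thus the zeros of plain GT in $[0,1)$ satisfy $1-z\ge\gamma_1\mu$. Lemma 5(b)–(d) covers its other zeros, and

$$R_{\rm GT}\le\max\{17,\ 2/(\gamma_1\mu)\}=2\hat R+16\kappa.\tag{10}$$

Under Assumption 3, $\hat R=R$ by Lemmas 4 and 6(d). This proves (3).

For (4), it suffices to bound $y=\kappa/R$. Lemma 6(d) gives $y\le\tau L\le T$ and $y\le4\kappa\nu$. With (8), it also gives $D^2\le16R(\kappa+R)$. This reads $y^2\le a(1+y)$ for $a=16\kappa^2/D^2$, so

$$y\le\frac{4\kappa}{D}+\frac{16\kappa^2}{D^2}.\tag{11}$$

By Lemma 7, the right side is at most $38\max\{\sqrt\xi,\xi^2\}$. ∎

*Proof of Theorem 2.* We place a peak of curvature at one agent and let it decay slowly enough to keep LU-GT stable.

*The problem.* The matrix $W'=I-\frac32B$ is symmetric and doubly stochastic. So is

$$G=(I+8B)^{-1}=\frac3{19}\sum_{k\ge0}\Big(\frac{16}{19}\Big)^k(W')^k.$$

We have $G_{ii}\ge3/19$ and $W'G=\frac{19}{16}G-\frac3{16}I$. By the last identity, each column of $G$ has its maximum on the diagonal. Let $i$ attain $\beta$ in (2), and set

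$$h_j=1+(\kappa-1)G_{ji}/G_{ii},\qquad H_j=\mathrm{diag}(h_j,1).$$

Then $\mu=1$, $L=\kappa$, and Assumption 3 holds.

*Plain GT is slow.* If GT converges, Lemma 5(a) applied to $e_i\otimes(1,0)$ gives $4/\gamma>2w_{ii}^2L$. Hence $\gamma L<18$, and Lemma 6(d) yields

$$R_{\rm GT}\ge\kappa/18.\tag{12}$$

*LU-GT is stable.* Entrywise, $W'h\le\frac{19}{16}h$. By Jensen's inequality,

$$\sum_jh_j(W'u)_j^2\le\sum_j(W'h)_ju_j^2\le\tfrac{19}{16}\sum_jh_ju_j^2.$$

The same holds for constant weights. Since $B=\frac23(I-W')$, we obtain $\|B\mathbf p\|_H\le1.4\|\mathbf p\|_H$. By (7), $Q(-1)\succeq H/25\succeq P/(25\theta)$. Lemma 6(b) and (8) now give

$$R(T,\gamma)\le\max\{25\theta,\ 4\tau D^2\}.\tag{13}$$

*The constant $D$ is small.* The two coordinates decouple, and the second has constant $1/\nu$. For the first, take $u\perp\mathbf 1$ with $\|Bu\|=1$. Then $\|u\|^2\le\nu^{-2}$, $u_i^2\le\beta$ and $u^\top Bu\le1/\nu$. Moreover,

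$$\Gamma:=\sum_jG_{ji}(u_j-u_i)^2\le u^\top(I-G)u\le8u^\top Bu\le8/\nu.$$

Since $h_j\le1+7\kappa G_{ji}$, for every $c\in\mathbb R$,

$$\sum_jh_j(u_j-c)^2\le\|u\|^2+nc^2+14\kappa\Gamma+14\kappa(u_i-c)^2.$$

Choosing the better of $c=0$ and $c=u_i$ gives

$$D^2\le\nu^{-2}+14\min\{\kappa,n\}\beta+14\kappa\max_u\Gamma.\tag{14}$$

Because $\kappa\ge\kappa_W$, each of $\nu^{-2}$, $\min\{\kappa,n\}\beta$ and $\kappa/\nu$ is at most $\kappa\kappa_W$. Hence $D^2\le127\kappa\kappa_W$.

Finally, take $s=\min\{T,\sqrt\xi\}$ and $\gamma=s/(TL)$, so that $\tau=s/\kappa$. Since $\kappa_W\ge1/\nu\ge3/4$, we have $s\le2\kappa$ and $\theta\le3\kappa/s$. By (13),

$$R(T,\gamma)\le\max\{75\kappa/s,\ 508s\kappa_W\}\le508\kappa/s.$$

Comparing with (12) completes the proof. ∎

*Proof of Theorem 3.* If LU-GT converges, then Lemma 5(a), (7) and Lemma 4 give

$$\|B\mathbf p\|_P^2\le2\|\mathbf p\|_P^2+2\tau^{-1}\|\mathbf p\|^2\le4\|\mathbf p\|_P^2.\tag{15}$$

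Let $H_iv=Lv$ with $\|v\|=1$, and put $\pi_j=v^\top P_jv$, where $P_j$ is the $j$th block of $P$. Then $\pi_i\ge L$. Taking $\mathbf p=e_j\otimes v$ gives $\pi_j\ge(w_{jl}/2)^2\pi_l$ for $l\ne j$.

Suppose that a set $\mathcal K$ of agents has two properties:

- The principal submatrix $B_{\mathcal K}$ has an eigenvalue $\omega>\sqrt2$.
- Each $j\in\mathcal K$ is joined to $i$ by a path of at most $d$ edges, each of weight at least $w$.

Then $\pi_j\ge(w/2)^{2d}L$ on $\mathcal K$. Extend a unit eigenvector of $B_{\mathcal K}$ for $\omega$ by zero to a vector $u$, and put $\mathbf p=u\otimes v$. We have $\|B\mathbf p\|_P^2\ge\omega^2\|\mathbf p\|_P^2$, so (15) implies

$$\tau L\le\frac{2\,(2/w)^{2d}}{\omega^2-2}.$$

Since $\kappa/R\le\tau L$, (3) bounds the speed-up.

If $\lambda_n<1-\sqrt2$, take $\mathcal K$ to be all agents. On the grid, take a $5\times5$ block containing $i$, with $w=1/5$ and $d=8$. The matrix $B_{\mathcal K}$ dominates one fifth of the Laplacian of that block, whose largest eigenvalue is $5+\sqrt5$. Hence we can take $\omega\ge1+1/\sqrt5>\sqrt2$.

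Conversely, let $\lambda_n\ge1-\sqrt2$. Take $H_j=\mathrm{diag}(\kappa,1)$ for all $j$ and $\gamma=1/(2L)$. The matrices in (7) commute, so

$$Q(-1)\succeq(2-\sqrt2)^2E\succeq2^{-T}P/3.$$

Also $\Lambda\le\nu^{-2}$. Lemma 6(b) gives $R\le\max\{3\cdot2^T,\,4+8\kappa/T,\,4\nu^{-2}\}$. For plain GT, Lemma 5(a) applied to $\mathbf 1\otimes(1,0)$ forces $\gamma L<2$, so $R_{\rm GT}\ge\kappa/2$. Thus $\liminf_{\kappa\to\infty}\Sigma_T\ge T/16$ for every $T$. ∎

We close this section with what remains true without Assumption 3. Part (b) says that a large violation of (3) can come only from unusual sensitivity to the step size.

**Proposition 8.** *Let Assumptions 1 and 2 hold, and put $\chi=\lambda_{\min}(\nabla^2f)/\mu$ and $K=10^6\chi^3$. For $0<\gamma\le1/L$:*

*(a) Inequality (3) holds with $R(T,\gamma)$ replaced by $\max\{R(T,\gamma),1/(\gamma T\mu)\}$.*

*(b) $1/(\gamma T\mu)\le\max\{R(T,\gamma),\ 8\chi R(T,\gamma/K)/K\}$.*

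*(c) If $\lambda_2=\lambda_3>0$, then $\Sigma_T\le\max\{32\kappa\nu,4\sqrt\kappa\}$.*

*Proof.* Part (a) is (10).

For (b), let $t=1/(\tau\mu)$. If $t\le1$ or $\Lambda>16\theta$, then $R(T,\gamma)\ge t$. Otherwise $t>1$ and $\Lambda\le32t$. Replace $\gamma$ by $\gamma/K$. This increases $P$, so the new quantities satisfy $\Lambda\le32t$, $\theta\le2Kt$ and $P\succeq Kt\mu I$.

Put $\sigma=8\chi/(Kt)$, and let $e\neq0$ satisfy $\nabla^2f\,e=\chi\mu e$. Suppose that $\mathbf p=\mathbf v+\mathbf c$, with $\mathbf v\in\mathcal V$ and $\mathbf c\in\mathrm{span}(\mathbf 1\otimes e)$, has $\|\mathbf p\|_H=1$ and $\mathbf p^\top M(\sigma)\mathbf p\le0$. By (9), $\|B\mathbf p\|_P^2\le272\chi^2/(Kt)$. Therefore $\|W\mathbf p\|_H\le1.1$ and $\|\mathbf v\|_H\le0.1/\sqrt\chi$. It follows that

$$\sqrt\mu\,\|J\mathbf p\|\ge\|\mathbf c\|_H/\sqrt\chi-\|\mathbf v\|_H\ge0.8/\sqrt\chi.$$

Since $JB=0$, the first line of (6) gives

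$$\mathbf p^\top M(\sigma)\mathbf p\ge Kt\mu\sigma^2\|J\mathbf p\|^2-1.21\sigma>0,$$

a contradiction. So $M(\sigma)$ is positive definite on a space of dimension $(n-1)m+1$. By Lemma 6(a), $R(T,\gamma/K)\ge Kt/(8\chi)$.

For (c), $M(\nu)$ is negative definite on the $\lambda_2$-eigenspace, whose dimension is at least $2m$. Hence $R(T,\gamma)\ge1/\nu$. For plain GT, choose $1/(\gamma\mu)=\max\{8\kappa,\sqrt\kappa/\nu\}$. Lemmas 5(d) and 6(b) with (8) give $R_{\rm GT}\le\max\{32\kappa,4\sqrt\kappa/\nu\}$. ∎

## V. Examples

All problems in the first three examples satisfy Assumptions 2 and 3.

**The ring:** With weights $1/3$, we have $\nu=\Theta(n^{-2})$ and $n\beta=\mathrm{tr}((B^\dagger)^2)=\Theta(n^4)$. Thus $\kappa_W=\Theta(n^2)$. We claim that for $n^2\le\kappa\le n^3$, the largest speed-up is

$$\Theta\big(\min\{T,\ \kappa/n^2\}\big).$$

The upper bound is (4). For the lower bound, use the problem of Theorem 2, and let $\|Bu\|=1$. The differences $u_{j+1}-u_j$ sum to zero, and consecutive ones differ by $3|(Bu)_j|$. Each is therefore at most $3\sqrt n$ in absolute value. The series for $G$ gives $\sum_jG_{ji}\,\mathrm{dist}(i,j)^2=O(1)$, so $\Gamma=O(n)$. Then (14) gives $D^2=O(n^4)$. Taking $\tau L=\min\{T,\kappa/n^2\}$ in (13) and using (12) proves the claim.

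With identical Hessians, $D^2=\kappa/\nu^2$. Then (3) and (11) give $\Sigma_T\le2+O(n^{-1/2})$ throughout the same range of $\kappa$. Sparse networks can therefore benefit from local updates, and here it is heterogeneous curvature that makes this possible.

**The exponent 2 in Theorem 1 is attained:** Let $B=(I-J)/n$, $H_1=\mathrm{diag}(n^2,1)$, and $H_j=I_2$ for $j\ge2$. Then $\kappa_W=n\sqrt{n-1}$ and $n\le\xi^2\le2n$. Take $T=n$ and $\gamma=1/L$, so that $\theta\le n+1$.

Since $BHB\preceq I\preceq H$, (7) gives $Q(-1)\succeq P/\theta$. In the first coordinate, for $u\perp\mathbf 1$,

$$\|Bu\|_P^2\ge\max\{u_1^2,\|u\|^2/n\},\qquad \mathrm{dist}_H(u,\mathcal C)^2\le\|u\|^2+nu_1^2.$$

The second coordinate has constant at most $n$. Hence $\Lambda\le2n$ and $R\le8n$. The argument for (12) applies, so $\Sigma_T\ge n/144\ge\xi^2/288$.

**The exponent 1/2 in Theorem 2 is best possible:** Split $n=2k^4$ agents into clusters of size $k\ge2$. Let $\Pi$ average within clusters, and set

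$$B=\tfrac12(I-\Pi)+\tfrac1k(\Pi-J).$$

Then $w_{ii}\ge1/2$, $\nu=1/k$ and $\beta\le k+4$, so $\kappa_W=\Theta(k)$. Consider any problem with $\kappa=k^3$, for which $\xi=\Theta(k^2)$.

Let $H_iv=Lv$ with $\|v\|=1$, and let $\mathcal K$ be the cluster of $i$. Put $\mathbf p=\mathbf 1_{\mathcal K}\otimes v$ and $A=\|\mathbf p\|_H^2\ge L$. Since $B\mathbf p=k^{-1}(\mathbf 1_{\mathcal K}-\frac kn\mathbf 1)\otimes v$, Lemma 4 gives

$$\|B\mathbf p\|_P^2\le k^{-2}(2A+k/\tau).$$

The matrix $H_{\mathcal K}=\sum_{j\in\mathcal K}H_j$ is at most $(n-k)\mu I$. Therefore

$$\mathrm{dist}_H(\mathbf p,\mathcal C)^2\ge\min_c\big(\|v-c\|_{H_{\mathcal K}}^2+\|c\|_{H_{\mathcal K}}^2\big)=A/2.$$

Using $1/(\tau L)\le R/\kappa$, we obtain $16R\ge\Lambda\ge k^2/(4+2R/k^2)$. This forces $R\ge k^2/96$. By (3), $\Sigma_T=O(k)=O(\sqrt\xi)$ for every such problem and every $T$.

**The experiments of [1]:** Under Assumptions 1–3 and $\gamma TL\le1/8$, Lemmas 5(d) and 6 with (8) give

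$$R(T,\gamma)=\Theta\Big(\frac1{\gamma T\mu}+\gamma T\mu D^2\Big).$$

Up to constants, only the product $\gamma T$ matters. This is consistent with [1, Table I], where the tuned step sizes on sparse graphs are proportional to $1/T$. The random data used there do not satisfy Assumption 3. However, Proposition 8(c) applies to their quadratic part on the ring and the star, and it permits only a bounded speed-up for well-conditioned data.

## VI. Conclusions

For quadratic costs with a common strong convexity constant and step sizes up to $1/L$, we bounded the asymptotic gain from local updates in gradient tracking on every problem. On networks with self-weights at least $1/3$, a large gain is possible exactly when $\kappa$ is large compared with $\kappa_W$. The suggestion of [1] that sparse networks do not benefit holds, up to a constant factor, below this threshold and on Metropolis grids of side at least five. It fails on the ring. We have not determined whether Assumption 3 can be dropped from Theorem 1 for finely tuned step sizes. Finite-accuracy comparisons and non-quadratic costs also remain open.
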